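\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Controllability of semilinear heat equations with analytic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

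\begin{abstract}
We study the memory-type null controllability of semilinear heat equations, in which a moving control has to cancel both the state and the accumulated memory. The control region is open and connected in space-time and visits every point of the closed domain. The nonlinearity is globally Lipschitz in the state and its gradient, vanishes at the origin, and satisfies a H\"older condition in the space variable. We prove controllability, for all initial data, for every analytic convolution kernel acting on the state or on its Laplacian. Analytic kernels acting on the state may also depend on the space variable and be of non-convolution type, under a rank condition. The H\"older condition cannot be replaced by continuity: for the kernel $(1+t)^{-1}$ we construct a continuous potential for which null controllability with $L^2$ controls fails, even if the control acts everywhere except near one point at the final time.
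\end{abstract}

\maketitle

\section{Introduction}

The heat equation can be driven to zero in any time by a control acting on any open set (\cite{FI,LR}). This property does not survive the addition of memory terms, such as those arising in the theory of heat conduction of \cite{CG}.

Let $\Omega\subset\R^n$ be a bounded domain with $C^\infty$ boundary, $T>0$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. Consider
\begin{equation}\label{low}
\left\{
\begin{array}{ll}
\displaystyle y_t-\Delta y+f(t,x,y,\nabla y)+\int_0^tM(t-s)y(s)\,ds=u\chi_{\cO}&\mbox{in }Q,\\[2mm]
y=0&\mbox{on }\Sigma,\\[2mm]
y(0)=y_0&\mbox{in }\Omega,
\end{array}
\right.
\end{equation}
where $u$ is the control and $\chi_\cO$ is the characteristic function of the control region $\cO\subset(0,T)\times\ov\Omega$. When $\cO$ does not move, null controllability already fails for $f=0$ and a nonzero constant kernel (see \cite{ZG}, and \cite{GI,HP} for boundary controls).

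Building on \cite{CRZ}, Chaves-Silva, Zhang and Zuazua \cite{CZZ} let the control region move. They also required the memory to vanish at the final time, in the sense that
\begin{equation}\label{target}
y(T)=0,\qquad \int_0^T\wt M(T-s)y(s)\,ds=0
\end{equation}
for a prescribed kernel $\wt M$. They proved that \eqref{target} can be achieved when $f=0$, both $M$ and $\wt M$ are polynomials times one and the same exponential, and the control region is transported by a flow satisfying five geometric conditions. Their proof differentiates the equation in time until the memory term disappears. It therefore applies neither to general kernels nor to time-dependent coefficients, and they left open both the case of analytic kernels and the semilinear case. The question about the kernel was restated in \cite{LZZ}, also for memory in the principal part, as in the equation
\begin{equation}\label{high}
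y_t-\Delta y+f(t,x,y,\nabla y)-\int_0^tM(t-s)\Delta y(s)\,ds=u\chi_{\cO}\quad\mbox{in }Q
\end{equation}
with $f=0$.

The closest later work is that of Wang, Zhang and Zuazua \cite{WZZ}. For \eqref{low} with $f=0$ and an analytic kernel, they characterized the measurable sets on which a two-sided observability inequality holds. This yields control of $y(T)$, but not of the memory. The preprint \cite{JG} addresses \eqref{target} for the linear equation with a finite sum of exponentials, under a covering condition. For nonlinear equations, moving controls give local results in one dimension for a heat equation coupled with an ordinary differential equation (\cite{KS,HL}). For kernels depending on $x$, Souza and Vanlaere \cite{SV} recently proved lack of null controllability from fixed regions. The positive results they record in that setting, such as \cite{TG}, require the kernel to vanish exponentially fast as $t\to T$.

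Here we treat analytic kernels and nonlinear terms together. Writing $\zeta$ for the arguments of $f$ other than $(t,x)$, we assume throughout that $f$ is measurable and that
\begin{equation}\label{lip}
f(t,x,0)=0,\qquad |f(t,x,\zeta)-f(t,x,\zeta')|\le L|\zeta-\zeta'|.
\end{equation}
At times we also require, for some $\alpha\in(0,1]$, that
\begin{equation}\label{hol}
|f(t,x,\zeta)-f(t,x',\zeta)|\le L|x-x'|^\alpha|\zeta|.
\end{equation}
Condition \eqref{hol} is automatic if $f$ does not depend on $x$. No regularity in $t$ is assumed.

To cover \eqref{low}, \eqref{high} and space-dependent kernels at once, we study
\begin{equation}\label{gen}
\left\{
\begin{array}{ll}
y_t-\Delta y+\cM y+f(t,x,y,\nabla y,\cK y,\nabla\cK y)=u\chi_{\cO}&\mbox{in }Q,\\[2mm]
y=0&\mbox{on }\Sigma,\\[2mm]
y(0)=y_0&\mbox{in }\Omega,
\end{array}
\right.
\end{equation}
where
$$
\cM y(t,x)=\int_0^tM(t,s,x)y(s,x)\,ds,\qquad \cK y(t,x)=\int_0^tK(t,s,x)y(s,x)\,ds.
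$$
For smooth kernels, $y_0\in L^2(\Omega)$ and a right-hand side in $L^2(0,T;H^{-1}(\Omega))$, the usual contraction argument gives a unique solution in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$.

\begin{definition}\label{def}
Given functions $N_1,\dots,N_m$ on $[0,T]\times\ov\Omega$, we call \eqref{gen} memory-type null controllable if for every $y_0\in L^2(\Omega)$ some $u\in L^2(Q)$ gives
\begin{equation}\label{goal}
y(T)=0,\qquad\int_0^TN_j(s,x)y(s,x)\,ds=0\quad\mbox{in }\Omega,\quad j=1,\dots,m.
\end{equation}
\end{definition}

Suppose that $\cO$ is relatively open, connected, and projects onto $\ov\Omega$. Our results are the following.
\begin{itemize}
\item If $M$ and $\wt M$ are real analytic on $[0,T]$ and \eqref{hol} holds, then \eqref{target} can be achieved for every $y_0\in L^2(\Omega)$, both for \eqref{low} and for \eqref{high} (Corollary \ref{conv}). If $M$ is an exponential polynomial, \eqref{hol} is not needed.
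\item Under \eqref{hol}, the general equation \eqref{gen} is memory-type null controllable if its kernels are analytic in time, smooth in $x$, and satisfy the rank condition of Assumption \ref{ker} (Theorem \ref{main}).
\item Connectedness of $\cO$ can be weakened so as to include the regions of \cite{CZZ}. It can be dropped in \eqref{low} for a class of completely monotone kernels $M=\wt M$ that includes $(1+t)^{-p}$, $p>0$.
\item For that same class, \eqref{hol} cannot be replaced by continuity (Theorem \ref{neg}). Without \eqref{hol}, controllability still holds with controls in $L^2(0,T;H^{-\sigma}(\Omega))$, for every $\sigma\in(0,1/2)$.
\end{itemize}

The main difficulty is that a general analytic kernel carries infinitely many independent moments of the past. The memory then cannot be made to decay at the exponential rate that Carleman weights demand. Instead, we cancel finitely many moments by modifying the state inside $\cO$, and we use the next moment as an additional control. Near $t=T$ it acts on the whole domain, as a source $(T-t)^kg(x)$. Choosing $g$ so that $y(T)=0$ is an inverse source problem with final data (cf.\ \cite{Is}). We solve it with polynomial weights in which all remaining terms are compact.

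The other tools are classical. They are the compactness-uniqueness method (\cite{BLR}; see \cite{Ol} for null controllability), the absorption of Volterra terms by monotone Carleman weights (\cite{BK}), Carleman estimates with $H^{-1}$ sources obtained by duality (\cite{IY}), backward uniqueness by convex weights (\cite{LMa}), and the fixed point scheme of \cite{FPZ}.

In Section \ref{s2} we state our assumptions and reduce \eqref{gen} to a compact perturbation of a problem without memory. Section \ref{s3} proves unique continuation for the adjoint system. Section \ref{s4} contains the observability and controllability theorems, and Section \ref{s5} the counterexample. Some open questions are collected in Section \ref{s6}.

\section{Reduction to a problem without memory}\label{s2}

We write $\|\cdot\|$ for $L^2$ norms and $A=-\Delta$ for the Dirichlet Laplacian, with eigenvalues $\lambda_j$ and orthonormal eigenfunctions $e_j$. For $0<\sigma<1/2$ one has $D(A^{\sigma/2})=H^\sigma(\Omega)$ and $D(A^{1-\sigma/2})\subset H^{2-\sigma}(\Omega)$ (see \cite{LM}).

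Let $v$ be an energy solution of $v_t+Av=\phi\in L^2((0,S)\times\Omega)$. Then $A\int_0^sv=v(0)-v(s)+\int_0^s\phi$. Integrating by parts in time, we get for every smooth $N(s,x)$
\begin{equation}\label{mom}
\Big\|A\int_0^SN(s,\cdot)v(s)\,ds\Big\|\le C_N\big(\|v(0)\|+\|\phi\|\big).
\end{equation}

\subsection{Preliminaries on control regions and kernels}

The set $\cO$ is always relatively open in $(0,T)\times\ov\Omega$. We consider two conditions on it.
\begin{itemize}
\item[(G1)] For every $x\in\ov\Omega$ there is a time $t$ with $(t,x)\in\cO$.
\item[(G2)] There is a compact connected set $\Gamma\subset\cO$ such that the time in (G1) can always be chosen in the projection of $\Gamma$ on the time axis.
\end{itemize}

\begin{remark}\label{geo}
Under {\rm(G1)}, finitely many times suffice, by compactness. So {\rm(G2)} follows if $\cO$ is connected: take for $\Gamma$ a path through finitely many suitable points. It also follows if $\cO$ contains the graph of a continuous curve defined on $(0,T)$. Hence the first two of the five conditions in \cite[Assumption 4.1]{CZZ} already imply {\rm(G1)} and {\rm(G2)}.
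\end{remark}

We call a real kernel $M(t,s,x)$ \emph{analytic} if it extends to a $C^\infty$ function on $\mathcal U\times\ov\Omega$ that is holomorphic in $(t,s)\in\mathcal U$, where $\mathcal U\subset\mathbb C^2$ is an open neighborhood of $\{0\le s\le t\le T\}$. The same term applies to functions of $(s,x)$ or of $(t,x)$.

\begin{assumption}\label{ker}
The functions $M,K,N_1,\dots,N_m$ $(m\ge0)$ are analytic. For each $x\in\ov\Omega$, the functions $N_j(\cdot,x)$ are linearly independent; let $\cN_x$ be their span. One of the following holds.
\begin{itemize}
\item[(I)] Both $M$ and $K$ are of the form $\sum_{j=1}^mB_j(t,x)N_j(s,x)$ with analytic coefficients $B_j$.
\item[(II)] There is an integer $k\ge0$ such that, for every $x\in\ov\Omega$,
$$
\partial_t^jM(T,\cdot,x)\in\cN_x\ \ (j<k),\qquad \partial_t^jK(T,\cdot,x)\in\cN_x\ \ (j\le k),\qquad \partial_t^kM(T,\cdot,x)\notin\cN_x.
$$
\end{itemize}
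\end{assumption}

Take, for instance, $K=0$, $m=1$ and the natural choice $N_1=M(T,\cdot,\cdot)$. Then (II) holds with $k=1$ as soon as $M(T,\cdot,x)$ and $\partial_tM(T,\cdot,x)$ are linearly independent for each $x\in\ov\Omega$. We single out a special case.
\begin{itemize}
\item[(III)] $K=0$, $m=1$, $N_1=M(T,\cdot,\cdot)$, the kernel $M$ is analytic, and
\begin{equation}\label{cm}
M(t,s,x)=\int_{[0,\infty)}e^{-\xi(t-s)}\,d\nu_x(\xi),\qquad s\le t,
\end{equation}
where each $\nu_x$ is a finite positive measure whose support has a finite accumulation point.
\end{itemize}
An example is $M=(1+t-s)^{-p(x)}$ with $p$ smooth and positive on $\ov\Omega$. Condition (III) implies (II) with $k=1$. Indeed, $\partial_tM(T,\cdot,x)=cN_1(\cdot,x)$ would give $(\xi+c)\nu_x=0$, by uniqueness for the Laplace transform.

\medskip

\emph{Until the end of Section \ref{s4} we suppose that Assumption \ref{ker} and {\rm(G1)} hold, together with either {\rm(G2)} or {\rm(III)}.}

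\medskip

By a \emph{cylinder} we mean a set $J\times\omega$, where $J$ is an open interval, $\omega$ is relatively open in $\ov\Omega$, and $\omega\cap\Omega$ is connected. Fix finitely many cylinders $J_i\times\omega_i$, with compact closures in $\cO$, such that the $\omega_i$ cover $\ov\Omega$. Under (G2) we arrange, in addition, that these cylinders cover $\Gamma$ and that each $J_i$ meets the time projection of $\Gamma$.

We next choose a working horizon $S$ and a small $\delta>0$ such that all $\ov{J_i}$ lie in $(0,S-2\delta)$ and the kernels are holomorphic near $\{(t,s)\in[0,T]^2:s\le t+\delta\}$.
\begin{itemize}
\item In case (II), we take $S=T$ and $\cO_1=\bigcup_iJ_i\times\omega_i$.
\item In case (I), we use a neighborhood in $\cO$ of a latest point of the closed cylinders. This lets us choose $S<T$, $\delta$ and a ball $B\Subset\Omega$ with $[S-2\delta,S]\times\ov B\subset\cO$. We let $\cO_1$ be the union of the cylinders and of $(S-2\delta,S)\times B$, and we put $k=0$.
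\end{itemize}
In both cases we write
$$
Q_S=(0,S)\times\Omega,\qquad S_0=S-\delta,\qquad\tau=S-t.
$$
Finally, we fix $\sigma\in(0,1/2)$. When \eqref{hol} is used, we take $\sigma<\alpha$.

\subsection{The model problem}

We begin with a scalar estimate.

\begin{lemma}\label{ode}
Let $\lambda>0$ and $\gamma\ge0$. Let $z\in H^1(0,T)$ be a function of $\tau$ with $z(0)=z(T)=0$, and set $\Phi=-z'+\lambda z$. Then
\begin{equation}\label{ode1}
|z(\tau)|\le e\int_0^\tau|\Phi|\quad\mbox{for }\tau\le1/\lambda,\qquad
\lambda\|\tau^{-\gamma}z\|_{L^2(1/\lambda,T)}\le C_\gamma\|\tau^{-\gamma}\Phi\|_{L^2(1/\lambda,T)}.
\end{equation}
(The second estimate is void if $1/\lambda\ge T$.)
\end{lemma}

\begin{proof}
We have
$$
z(\tau)=-\int_0^\tau e^{\lambda(\tau-\tau')}\Phi(\tau')\,d\tau'=\int_\tau^Te^{-\lambda(\tau'-\tau)}\Phi(\tau')\,d\tau'.
$$
The first formula gives the first estimate. The second estimate follows from the second formula and Young's inequality, because $\tau'/\tau\le1+\lambda(\tau'-\tau)$ for $\tau'\ge\tau\ge1/\lambda$.
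\end{proof}

Let $W$ be the space of $v\in H^1(0,S;L^2(\Omega))\cap L^2(0,S;D(A))$ with $v(0)=v(S)=0$. Given a weight $\rho$, let $F$ be the space with norm $\|\phi\|_F=\|\rho\phi\|_{L^2(Q_S)}$. Its dual $F'$, for the pairing of $L^2(Q_S)$, has norm $\|w/\rho\|_{L^2(Q_S)}$.

\begin{proposition}\label{model}
There are a positive continuous weight $\rho$ on $[0,S)\times\ov\Omega$, nondecreasing in $t$, and a Hilbert space $X$, continuously embedded in $W\times H_0^1(\Omega)\times F$, such that:
\begin{itemize}
\item[(a)] the operator $P_0(v,g,h)=v_t-\Delta v+\tau^kg-h\chi_{\cO_1}$ is bounded from $X$ onto $F$;
\item[(b)] the map $(v,g,h)\mapsto(v,\nabla v,g)$ is compact from $X$ into $F^{n+1}\times H_0^1(\Omega)$;
\item[(c)] $(v,0,h)\in X$ whenever $h\in F$ and $v\in W$ vanishes near $t=S$.
\end{itemize}
In case {\rm(I)}, $g=0$ for all elements of $X$. In case {\rm(II)}, $\rho=\tau^{-\gamma}$ with $\gamma=k+\frac32-\frac\sigma2$, and
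\begin{equation}\label{maxreg}
\|Av\|_F+\|A^{1-\sigma/2}g\|\le C\|v_t-\Delta v+\tau^kg\|_F,\qquad(v,g,h)\in X.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Case} (II). Given $\phi\in F$, we solve $v_t-\Delta v+\tau^kg=\phi$ for $v\in W$ and $g$. We denote by $v_j,g_j,\phi_j$ the coefficients in the basis $(e_j)$, and use $\tau$ as the time variable. The conditions $v_j(0)=v_j(T)=0$ can both be met exactly when
\begin{equation}\label{gj}
g_j=\int_0^Te^{-\lambda_j\tau}\phi_j\,d\tau\Big/\int_0^Te^{-\lambda_j\tau}\tau^k\,d\tau.
\end{equation}
Put $a_j=\|\tau^{-\gamma}\phi_j\|_{L^2(0,T)}$. The denominator in \eqref{gj} is at least $c\lambda_j^{-k-1}$, so
$$
|g_j|\le C\lambda_j^{k+1}\lambda_j^{-\gamma-1/2}a_j=C\lambda_j^{-1+\sigma/2}a_j.
$$

Apply Lemma \ref{ode} with $\Phi=\phi_j-\tau^kg_j$. For $\tau\le1/\lambda_j$ it gives
$$
\tau^{-\gamma}|v_j|\le C\big(\tau^{1/2}a_j+\tau^{(\sigma-1)/2}|g_j|\big).
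$$
The $L^2(0,1/\lambda_j)$ norm of the right-hand side is at most $Ca_j/\lambda_j$. On the remaining interval,
$$
\|\tau^{-\gamma}\Phi\|_{L^2(1/\lambda_j,T)}\le a_j+C\lambda_j^{1-\sigma/2}|g_j|\le Ca_j.
$$
Hence $\lambda_j\|\tau^{-\gamma}v_j\|\le Ca_j$, which proves \eqref{maxreg}.

Let $X$ be the set of triples $(v,g,h)$ obtained from $(\phi,h)\in F\times F$, with the norm of $F\times F$. Then (a) is clear, and (c) follows from the uniqueness of $(v,g)$.

For (b), note that $|v_j(\tau)|\le C_j\tau^{k+1}a_j$, that $\|v_j\|_{H^1(0,T)}\le C_ja_j$, and that $\tau^{k+1-\gamma}\in L^2(0,T)$. By dominated convergence, each map $\phi\mapsto(v_j,g_j)$ is compact for the weighted norm. By \eqref{maxreg}, the contribution of the modes $j\ge j_0$ to the map in (b) tends to zero in operator norm as $j_0\to\infty$. This proves (b).

\medskip

\emph{Case} (I). We use the Carleman estimate of Fursikov and Imanuvilov (\cite{FI}; see also \cite[Lemma 1.3]{FG}). Let $I=(S-2\delta,S)$ and $\theta(t)=[(t-S+2\delta)(S-t)]^{-1}$. There is a positive $\psi\in C^2(\ov\Omega)$, which can be replaced by any larger multiple of itself, such that
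$$
\iint_{I\times\Omega}\theta^3e^{-2\theta\psi}p^2\le C\iint_{I\times\Omega}e^{-2\theta\psi}|p_t+\Delta p|^2+C\iint_{I\times B}\theta^3e^{-2\theta\psi}p^2
$$
for all $p\in H^1(I;L^2(\Omega))\cap L^2(I;D(A))$.

Redefine $\theta=\delta^{-2}$ on $[0,S_0]$ and put $\rho=\theta^{-3/2}e^{\theta\psi}$. For $\psi$ large, $\rho$ is nondecreasing in $t$. The Carleman estimate, together with the energy estimate on $(0,S-\delta/2)$, gives
$$
\|p\|_{F'}\le C\|e^{-\theta\psi}(p_t+\Delta p)\|+C\|p\chi_{\cO_1}\|_{F'}
$$
for all $p\in H^1(0,S;L^2(\Omega))\cap L^2(0,S;D(A))$.

Let $\phi\in F$. By the Hahn--Banach theorem, there are $v$ with $e^{\theta\psi}v\in L^2(Q_S)$ and $h\in F$ such that
$$
-\iint v(p_t+\Delta p)=\iint(\phi+h\chi_{\cO_1})p\quad\mbox{for all such }p.
$$
Thus $v\in W$ and $v_t-\Delta v=\phi+h\chi_{\cO_1}$. Therefore (a) and (c) hold for the space $X$ of triples $(v,0,h)$ with $v\in W$ and finite norm
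$$
\big(\|e^{\theta\psi}v\|^2+\|v_t-\Delta v\|_F^2+\|h\|_F^2\big)^{1/2}.
$$

To prove (b), multiply $v_t-\Delta v$ by $\theta^{-2}e^{2\theta\psi}v$ and integrate over $(0,t)\times\Omega$ with $t<S$. Since $|\theta'|\le C\theta^2$, we find that $\|\theta^{1/2}(v,\nabla v)\|_F\le C\|(v,0,h)\|_X$. Now $\theta\to\infty$ as $t\to S$, and $W$ embeds compactly in $L^2(0,S;H_0^1(\Omega))$. This gives (b).
\end{proof}

\subsection{Cancelling the moments}

Below, $j$ runs over $1,\dots,m$ in case (I). In case (II) it runs over $0,\dots,m$, with $N_0=\partial_t^kM(T,\cdot,\cdot)$.

Take a smooth $\eta\ge0$ with compact support in $\bigcup_iJ_i\times\omega_i$ such that $\eta(\cdot,x)\not\equiv0$ for every $x\in\ov\Omega$. By analyticity in $s$, the Gram matrix $\big(\int_0^S\eta N_jN_l\,ds\big)$ is invertible at each $x$. Hence suitable combinations $E_j(t,x)$ of the functions $\eta N_l$, with coefficients smooth in $x$, satisfy $\int_0^SN_lE_j\,ds=\delta_{jl}$. Define
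$$
\Pi v=\sum_jE_j\int_0^SN_j(s,\cdot)v(s)\,ds,\qquad\cM_0=\cM(I-\Pi),\qquad\cK_0=\cK(I-\Pi).
$$

\begin{lemma}\label{struct}
Let $(\cL,H)$ be $(\cM_0,M)$ or $(\cK_0,K)$. Then
\begin{equation}\label{rep}
\cL v(t,x)=\int_0^S\big[(\chi_{\{s<t\}}-\chi_{\{t>S_0\}})H(t,s,x)+R(t,s,x)\big]v(s,x)\,ds,
\end{equation}
where $R$ is smooth in $x$ and holomorphic in $s$ in a fixed complex neighborhood of $[0,S]$. For $l\le2$, the derivatives $D_x^lR$ are bounded. For $t>S_0$ they vanish in case {\rm(I)}, and they are $O(\tau^{k+1})$ in case {\rm(II)}. Moreover,
\begin{equation}\label{bdd}
\|D_x^l\cL v\|_F\le C\sum_{l'\le l}\|D_x^{l'}v\|_F,\qquad l\le2.
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{rep} holds with
$$
R=\chi_{\{t>S_0\}}H(t,s,x)-\sum_jN_j(s,x)\int_0^tH(t,s',x)E_j(s',x)\,ds'.
$$
For $t>S_0$, the function $R(t,\cdot,x)$ is the image of $H(t,\cdot,x)$ under the map $z\mapsto z-\sum_jN_j\int_0^SzE_j\,ds$. This map annihilates every $N_j(\cdot,x)$. So $R=0$ for $t>S_0$ in case (I). In case (II), the $t$-derivatives of $R$ of order at most $k$ vanish at $t=T$, for all $(s,x)$. This gives the stated bounds.

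In both cases $\sup_{s,x}\rho|D_x^lR|$ belongs to $L^2(0,S)$. The first kernel in \eqref{rep} is supported where $s<t\le S_0$ or $S_0<t\le s$, and there $\rho(t,x)\le C\rho(s,x)$. These two facts give \eqref{bdd}.
\end{proof}

In case (II), put $E=(-1)^kk!\,E_0$. Taylor's formula at $t=T$ and condition (II) give
$$
\cM E=\tau^k+\tau^{k+1}G,\qquad\cK E=\tau^{k+1}\wt G,\qquad G,\wt G\in C^\infty(\ov Q).
$$
In case (I), put $E=G=\wt G=0$ and recall that $g=0$. To a pair $(v,g)$ we associate the state
\begin{equation}\label{state}
y=v-\Pi v+Eg.
\end{equation}
It coincides with $v$ outside the support of $\eta$, and $\int_0^SN_jy\,ds=0$ for $j=1,\dots,m$. We also set
\begin{equation}\label{BJ}
\begin{aligned}
\cB(v,g)&=\cM y-\tau^kg=\cM_0v+\tau^{k+1}Gg,\\
\cJ(v,g)&=(v,\nabla v,\cK y,\nabla\cK y),\qquad\mbox{where }\ \cK y=\cK_0v+\tau^{k+1}\wt Gg.
\end{aligned}
\end{equation}
By \eqref{bdd} and Proposition \ref{model}(b), the operators $\cB:X\to F$ and $\cJ:X\to F^{2n+2}$ are compact. For $c\in L^\infty(Q_S)^{2n+2}$, the linearized operator is
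$$
P_c=P_0+\cB+c\cdot\cJ:X\to F.
$$

\section{Unique continuation for the adjoint system}\label{s3}

This section is devoted to the proof of the following result.

\begin{proposition}\label{uc}
Let $c\in L^\infty(Q_S)^{2n+2}$. If $w\in F'$ and $P_c^*w=0$, then $w=0$.
\end{proposition}

Fix such a $w$. It is square integrable away from $t=S$. Testing with the triples of Proposition \ref{model}(c), we see that $w=0$ in $\cO_1$ and that
\begin{equation}\label{adj}
\iint_{Q_S}w(v_t-\Delta v)+q\cdot(v,\nabla v)=0
\end{equation}
for every $v\in W$ vanishing near $t=S$. By \eqref{rep}, the $\R^{n+1}$-valued function $q$ has the form
$$
q(s,x)=c'(s,x)w(s,x)+\int_s^{S_0}\Lambda(t,s,x)w(t,x)\,dt+Z(s,x).
$$
Here the integral is oriented and $c'$ consists of the first $n+1$ components of $c$. The kernel $\Lambda$ is a linear combination of $M$, $K$ and $\nabla_xK$, with bounded coefficients depending only on $(t,x)$. The term $Z$ collects the contributions of $R$ and $\nabla_xR$. By Lemma \ref{struct}, $Z$ is holomorphic in $s$ near $[0,S]$, with values in $L^2(\Omega)^{n+1}$.

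We first show that the memory is erased wherever $w$ vanishes.

\begin{lemma}\label{reset}
Suppose that $w=0$ in $J\times\omega$, where $J\subset(0,S)$ is an open interval and $\omega\subset\Omega$ is open. Let $t_0\in J$ and $I(t_0)=(0,S)\cap(t_0-\delta,t_0+\delta)$. Consider test functions $v=z(s)\phi(x)$ with $z\in C_c^\infty(I(t_0))$ and $\phi\in D(A)\cap H^1_0(\omega)$. For these, \eqref{adj} holds with $q$ replaced by a function $\wt q=(\wt q_0,\wt q_1)$ such that
\begin{equation}\label{volt}
|\wt q(s,x)|\le C|w(s,x)|+C\Big|\int_{t_0}^s|w(t,x)|\,dt\Big|,\qquad s\in I(t_0).
\end{equation}
The constant $C$ does not depend on $t_0$, $J$ or $\omega$. In particular, $w_t+\Delta w=\wt q_0-\dv\wt q_1$ in $I(t_0)\times\omega$.
\end{lemma}

\begin{proof}
Write $q=\wt q+Z_0$, where
$$
\wt q=c'w+\int_s^{t_0}\Lambda w\,dt,\qquad Z_0=\int_{t_0}^{S_0}\Lambda w\,dt+Z.
$$
Then \eqref{volt} holds. If $s\in I(t_0)$ and $t$ lies between $t_0$ and $S_0$, then $s<t+\delta$. Hence $Z_0$ is real analytic on $I(t_0)$ with values in $L^2(\Omega)^{n+1}$.

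Both $w$ and $\wt q$ vanish in $(J\cap I(t_0))\times\omega$. So, by \eqref{adj}, the analytic function $s\mapsto\int_\Omega Z_0(s)\cdot(\phi,\nabla\phi)\,dx$ vanishes near $t_0$. It therefore vanishes on $I(t_0)$.
\end{proof}

We shall use the following local Carleman estimate. It is of a classical kind, and we include the proof because we need an arbitrary time profile in the weight.

\begin{lemma}\label{carl}
Let $D\subset\R\times\R^n$ be a bounded open set whose closure does not meet $\{x=0\}$. Let $b\in C^\infty(\R)$ and $\varphi=|x|^{-1}-b(t)$. Then, for all large $\mu$,
$$
\mu^{1/2}\|e^{\mu\varphi}p\|\le C\big(\|e^{\mu\varphi}p_0\|+\|e^{\mu\varphi}p_1\|\big)
$$
whenever $p,p_0,p_1$ are square integrable, vanish outside $D$, and satisfy $p_t+\Delta p=p_0+\dv p_1$ in $\R^{1+n}$.
\end{lemma}

\begin{proof}
Take a set $D'\Supset D$ of the same type as $D$, and let $\beta=|x|^{-1}$. Then
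$$
L_\mu:=e^{\mu\varphi}(\partial_t+\Delta)e^{-\mu\varphi}=L_1+L_2+\mu b',
$$
where $L_1=\Delta+\mu^2|x|^{-4}$ and $L_2=\partial_t-2\mu\nabla\beta\cdot\nabla-\mu\Delta\beta$. For $z\in C_c^\infty(D')$, integration by parts gives
\begin{align*}
2(L_1z,L_2z)&=\iint4\mu D^2\beta(\nabla z,\nabla z)+4\mu^3D^2\beta(\nabla\beta,\nabla\beta)z^2-\mu(\Delta^2\beta)z^2,\\
-4\mu(L_1z,|x|^{-3}z)&=\iint4\mu|x|^{-3}|\nabla z|^2-4\mu^3|x|^{-7}z^2-2\mu\Delta(|x|^{-3})z^2.
\end{align*}
We have $D^2\beta\ge-|x|^{-3}I$ and $D^2\beta(\nabla\beta,\nabla\beta)=2|x|^{-7}$. So the sum of the two expressions is at least $(c_0\mu^3-C\mu)\|z\|^2$, with $c_0>0$. On the other hand, this sum is at most
$$
\|L_1z+L_2z-2\mu|x|^{-3}z\|^2\le2\|L_\mu z\|^2+C\mu^2\|z\|^2.
$$
Hence $\mu^{3/2}\|z\|\le C\|L_\mu z\|$ for large $\mu$.

Put $\hat p=e^{\mu\varphi}p$. By duality, there is $z_*\in L^2(D')$ with $L_\mu^*z_*=\hat p$ and $\|z_*\|\le C\mu^{-3/2}\|\hat p\|$. By interior parabolic regularity, $\partial_tz_*$ and $D^2z_*$ are locally square integrable. The local energy estimate gives
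$$
\|\nabla z_*\|_{L^2(D)}\le C\big(\mu\|z_*\|+\mu^{-1}\|\hat p\|\big)\le C\mu^{-1/2}\|\hat p\|.
$$
The lemma now follows from the identity
$$
\|\hat p\|^2=(\hat p,L_\mu^*z_*)=(p_0,e^{\mu\varphi}z_*)-(p_1,\nabla(e^{\mu\varphi}z_*)).\qedhere
$$
\end{proof}

\begin{lemma}\label{cross}
Let $J\subset I\subset(0,S)$ be nonempty open intervals. Let $\omega'\subset\omega\subset\Omega$ be nonempty open sets, with $\omega$ connected. If $w=0$ in $J\times\omega$ and in $I\times\omega'$, then $w=0$ in $I\times\omega$.
\end{lemma}

\begin{proof}
Fix $t_0\in J$ and put $I_0=I\cap I(t_0)$. It suffices to prove that $w=0$ in $I_0\times\omega$, since we can then enlarge $J$ and repeat the argument finitely many times. As $\omega$ is connected, this reduces to the following claim: if $w=0$ in $I_0\times B(x_0,r_0)$, $r_1>r_0$ and $\ov{B(x_0,r_1)}\subset\omega$, then $w=0$ in $I_0\times B(x_0,r_1)$.

We may take $x_0=0$. Choose $r_2>r_1$ with $\ov{B(0,r_2)}\subset\omega$, and open intervals $t_0\in I_1\Subset I_2\Subset I_3\Subset I_0$. Let $b\ge0$ be smooth, equal to $0$ on $I_1$ and to $1/r_0$ outside $I_2$, and monotone on each side of $t_0$. Let $\chi\in C_c^\infty(I_3\times B(0,r_2))$ satisfy $0\le\chi\le1$ and $\chi=1$ on $I_2\times B(0,r_1)$. Set $D=I_3\times\{r_0<|x|<r_2\}$.

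By Lemma \ref{reset}, $p=\chi w$ satisfies the hypotheses of Lemma \ref{carl} with
$$
p_0=\chi\wt q_0+\nabla\chi\cdot\wt q_1+(\chi_t-\Delta\chi)w,\qquad p_1=2w\nabla\chi-\chi\wt q_1.
$$
We have $\varphi(s,x)\le\varphi(t,x)$ for $t$ between $t_0$ and $s$. Hence \eqref{volt} gives
$$
\|e^{\mu\varphi}\wt q\|_{L^2(D)}\le C\|e^{\mu\varphi}w\|_{L^2(D)}.
$$
Moreover, $\varphi\le1/r_1$ at the points of $D$ where $\chi\ne1$. Therefore
$$
\|e^{\mu\varphi}w\|_{L^2(D)}\le C\mu^{-1/2}\|e^{\mu\varphi}w\|_{L^2(D)}+e^{\mu/r_1}\|w\|_{L^2(D)}.
$$
Letting $\mu\to\infty$, we get $w=0$ on the part of $D$ where $\varphi>1/r_1$. Thus $w=0$ in $I_1\times B(0,r_1)$. Since $I_1$ is arbitrary, the claim follows.
\end{proof}

\begin{lemma}\label{slab}
If $w=0$ in $J\times\Omega$ for a nonempty open interval $J\subset(0,S)$, then $w=0$ in $Q_S$.
\end{lemma}

\begin{proof}
Let $\varepsilon\in(0,\delta)$, $t_0\in J$ and $t_1\in(0,S)$ with $0<|t_1-t_0|\le\varepsilon$. Let $I$ be the interval between $t_0$ and $t_1$, and put $\varphi(t)=(t-t_1)^2/2$.

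For $z\in H_0^1(I)$, $\hat z=e^{\mu\varphi}z$, $\lambda>0$ and $\mu\ge\varepsilon^{-2}$, we have
\begin{equation}\label{back}
\int_Ie^{2\mu\varphi}|z'-\lambda z|^2=\int_I|\hat z'|^2+\big[(\lambda+\mu\varphi')^2+\mu\big]\hat z^2\ge\frac\lambda{2\varepsilon}\int_I\hat z^2.
\end{equation}
Indeed, if $\lambda\le2\mu\varepsilon$, then $\mu\ge\lambda/(2\varepsilon)$. Otherwise $(\lambda+\mu\varphi')^2\ge\lambda^2/4\ge\lambda/(2\varepsilon)$.

By Lemma \ref{reset} with $\omega=\Omega$, the coefficients $w_j=(w,e_j)$ satisfy $w_j'-\lambda_jw_j=H_j$ on $I$, where $\sum_j\lambda_j^{-1}H_j(t)^2\le C\|\wt q(t)\|^2$. Given $d>0$, take a cut-off $0\le\chi\le1$ with $\chi(t_1)=0$ and $\chi=1$ for $|t-t_1|\ge d$. Apply \eqref{back} to $z=\chi w_j$ with $\lambda=\lambda_j$, divide by $\lambda_j$, and sum over $j$. The weight decreases away from $t_0$ on $I$, so \eqref{volt} yields
$$
\|e^{\mu\varphi}w\|^2_{L^2(I\times\Omega)}\le C_1\varepsilon\|e^{\mu\varphi}w\|^2_{L^2(I\times\Omega)}+C_2e^{\mu d^2}.
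$$
Here $C_1$ is independent of $t_0,t_1,\varepsilon,d,\mu$, and $C_2$ is independent of $\mu$.

Fix $\varepsilon<1/(2C_1)$. Letting $\mu\to\infty$ and then $d\to0$, we obtain $w=0$ in $I\times\Omega$. Finitely many such steps, in both directions, cover $(0,S)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{uc}]
By Lemma \ref{slab}, it is enough to show that $w$ vanishes on a cylinder with base $\ov\Omega$.

Suppose first that (G2) holds. Let $w$ vanish on two intersecting cylinders $J\times\omega$ and $J'\times\omega'$. Applying Lemma \ref{cross} twice, we see that $w$ vanishes on the cylinder $(J\cup J')\times(\omega\cup\omega')$.

Since $\Gamma$ is connected, the cylinders $J_i\times\omega_i$ that meet $\Gamma$ can be merged in this way, one at a time, into a single cylinder $J_*\times\omega_*$ containing $\Gamma$. Every $J_i$ meets $J_*$. As long as $\omega_*\ne\ov\Omega$, the connectedness of $\ov\Omega$ provides an $\omega_i\not\subset\omega_*$ that meets $\omega_*$, and we can merge again. After finitely many steps, $\omega_*=\ov\Omega$.

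Suppose now that (III) holds, so that $k=1$ and $K=0$. Fix $i$ and $t_0\in J_i$. By \eqref{adj}, $\cM_0^*w=0$ in $J_i\times\omega_i$. The kernel of $\cM_0$ is
$$
\chi_{\{s<t\}}M(t,s,x)-\sum_{j=0}^1(\cM E_j)(t,x)N_j(s,x),
$$
with $\cM E_1=1+O(\tau^2)$ and $\cM E_0=-\tau+O(\tau^2)$. Also, $\tau^2w(\cdot,x)\in L^1(0,T)$ for a.e.\ $x$. Hence, for a.e.\ $x\in\omega_i$, there are numbers $b_0,b_1$ such that
$$
\int_{t_0}^T\big[M(t,s,x)-N_1(s,x)+\tau N_0(s,x)\big]w(t,x)\,dt+b_0N_0(s,x)+b_1N_1(s,x)=0
$$
for all $s\in J_i$ with $s<t_0$. By \eqref{cm}, this says that $\int e^{-\xi(T-s)}\Phi(\xi)\,d\nu_x(\xi)=0$, where
$$
\Phi(\xi)=\int_{t_0}^T(e^{\xi\tau}-1-\xi\tau)w(t,x)\,dt+b_1-b_0\xi.
$$

The function $\Phi$ is entire, and $|\Phi(\xi)|\le C(1+\xi^2)e^{\xi(T-t_0)}$ for $\xi\ge0$. By uniqueness for the Laplace transform, $\Phi$ vanishes on the support of $\nu_x$, and so $\Phi\equiv0$. Then $\Phi''(\xi)=\int_{t_0}^Te^{\xi\tau}\tau^2w\,dt$ vanishes identically, which gives $w(\cdot,x)=0$ on $(t_0,T)$. The $\omega_i$ cover $\ov\Omega$, so $w=0$ in $(T-2\delta,T)\times\Omega$.
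\end{proof}

\section{Memory-type null controllability of semilinear equations}\label{s4}

\subsection{Observability}

The functional $P_c^*w$ records both the restriction of $w$ to $\cO_1$ and the failure of $w$ to solve the adjoint system. The next estimate is thus an observability inequality, uniform in the coefficients.

\begin{theorem}\label{obs}
For every $L>0$ there is $C>0$ such that
$$
\|w\|_{F'}\le C\|P_c^*w\|_{X'}\qquad\mbox{for all }w\in F'\mbox{ and }\|c\|_{L^\infty}\le L.
$$
\end{theorem}

\begin{proof}
Suppose not. Then there are $c_l$ with $\|c_l\|_{L^\infty}\le L$ and $w_l$ with $\|w_l\|_{F'}=1$ such that
$$
P_0^*w_l+\cB^*w_l+\cJ^*(c_lw_l)\to0\quad\mbox{in }X'.
$$
Since $\cB^*$ and $\cJ^*$ are compact, $P_0^*w_l$ converges along a subsequence. Since $P_0$ is onto, $P_0^*$ is bounded below. So $w_l\to w$ strongly along that subsequence, and $\|w\|_{F'}=1$.

We may also assume that $c_l\to c$ weakly-$*$ in $L^\infty$. Then $c_lw_l\to cw$ weakly, and hence $P_c^*w=0$. This contradicts Proposition \ref{uc}.
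\end{proof}

It follows that $P_c$ is onto. Its right inverse of least norm is $P_c^\dagger=P_c^\star(P_cP_c^\star)^{-1}$, where $\star$ denotes the Hilbert space adjoint. It is bounded uniformly for $\|c\|_{L^\infty}\le L$, and it depends continuously on $P_c$ in operator norm.

\subsection{Controllability}

We can now prove our main result.

\begin{theorem}\label{main}
Let $f$ satisfy \eqref{lip}, and let Assumption \ref{ker} hold. Let $\cO$ be relatively open in $(0,T)\times\ov\Omega$ and satisfy {\rm(G1)}. Suppose also that {\rm(G2)} or {\rm(III)} holds.
\begin{itemize}
\item[(i)] In case {\rm(I)}, equation \eqref{gen} is memory-type null controllable. The control can be chosen so that $u$, $y$, $\cM y$ and $\cK y$ vanish for $t$ near $T$.
\item[(ii)] In case {\rm(II)}, equation \eqref{gen} is memory-type null controllable if $f$ also satisfies \eqref{hol}.
\item[(iii)] In case {\rm(II)}, without \eqref{hol}, let $\sigma\in(0,1/2)$. For every $y_0\in L^2(\Omega)$, the conditions \eqref{goal} can be achieved with a right-hand side $u\in L^2(0,T;H^{-\sigma}(\Omega))$ supported in a compact subset of $\cO$.
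\end{itemize}
In each case, the norm of $u$ is at most $C\|y_0\|$, with $C$ independent of $y_0$.
\end{theorem}

\begin{proof}
We may assume that $y_0\ne0$. Let $\bar v=\eta_0(t)e^{t\Delta}y_0$, where $\eta_0$ is smooth, equals $1$ near $t=0$, and vanishes for $t\ge S_0$. The functions $\bar v$, $\nabla\bar v$ and $\bar v_t-\Delta\bar v$ have $F$-norm at most $C\|y_0\|$. By \eqref{bdd}, so do $\cB(\bar v,0)$ and $\cJ(\bar v,0)$.

\medskip

\emph{Step 1. The reduced equation.} We look for $(v',g,h)\in X$ such that $v=\bar v+v'$ solves
\begin{equation}\label{red}
v_t-\Delta v+\tau^kg+\cB(v,g)+f(t,x,\cJ(v,g))=h\chi_{\cO_1}\quad\mbox{in }Q_S.
\end{equation}
Put $\epsilon(t,x)=\|y_0\|/\rho(t,x)$. For $\zeta\in F^{2n+2}$, define
$$
c_\zeta=\frac{f(t,x,\zeta)\,\zeta}{|\zeta|^2+\epsilon^2},\qquad r_\zeta=\frac{f(t,x,\zeta)\,\epsilon^2}{|\zeta|^2+\epsilon^2}.
$$
Then $f(t,x,\zeta)=c_\zeta\cdot\zeta+r_\zeta$, with $|c_\zeta|\le L$ and $|r_\zeta|\le L\epsilon/2$. Set
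$$
(v',g,h)=-P_{c_\zeta}^\dagger\big[\bar v_t-\Delta\bar v+\cB(\bar v,0)+c_\zeta\cdot\cJ(\bar v,0)+r_\zeta\big],\qquad\Theta(\zeta)=\cJ(\bar v+v',g).
$$
By Theorem \ref{obs},
\begin{equation}\label{Xb}
\|(v',g,h)\|_X\le C\|y_0\|
\end{equation}
for every $\zeta$. So $\Theta$ has relatively compact range in $F^{2n+2}$.

The map $\Theta$ is also continuous. Indeed, let $\zeta_l\to\zeta$ in $F^{2n+2}$. Along any subsequence that converges a.e., we have $c_{\zeta_l}\to c_\zeta$ boundedly a.e., and $r_{\zeta_l}\to r_\zeta$ in $F$. The operators of multiplication by $c_{\zeta_l}$ thus converge strongly. As $\cJ$ is compact, $P_{c_{\zeta_l}}\to P_{c_\zeta}$ in norm, and therefore $\Theta(\zeta_l)\to\Theta(\zeta)$.

Schauder's theorem gives a fixed point of $\Theta$, and this yields a solution of \eqref{red} satisfying \eqref{Xb}.

\medskip

\emph{Step 2. The control.} Define $y$ by \eqref{state}. Then $y(0)=y_0$, $y(S)=0$, and $\int_0^SN_jy\,ds=0$ for $j=1,\dots,m$. By \eqref{BJ} and \eqref{red}, $y$ solves \eqref{gen} on $(0,S)$ with right-hand side
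\begin{equation}\label{u}
\begin{aligned}
u={}&h\chi_{\cO_1}+(\partial_t-\Delta)(Eg-\Pi v)\\
&+f(t,x,y,\nabla y,\cK y,\nabla\cK y)-f(t,x,v,\nabla v,\cK y,\nabla\cK y).
\end{aligned}
\end{equation}
This is supported in $\ov{\cO_1}$, a compact subset of $\cO$. By \eqref{mom}, \eqref{lip} and \eqref{Xb}, the $L^2$ norm of $u+\Delta(Eg)$ is at most $C\|y_0\|$.

In case (I) we have $g=0$. Extend $y$ and $u$ by zero for $t>S$. The form of the kernels gives $\cM y=\cK y=0$ for $t>S$, so the extension is still a solution. This proves (i).

In case (II) we have $S=T$, and $g\in D(A^{1-\sigma/2})$ by \eqref{maxreg}. Multiplication by a smooth function is bounded on this space, by interpolation. Hence $\Delta(Eg)\in L^2(0,T;H^{-\sigma}(\Omega))$, with norm at most $C\|y_0\|$. This proves (iii).

\medskip

\emph{Step 3. Regularity of $g$.} To prove (ii), it remains to show that $\|Ag\|\le C\|y_0\|$ under \eqref{hol}. The coefficients of $g$ are given by \eqref{gj} with $\phi=v'_t-\Delta v'+\tau^kg$, and $\|\phi\|_F\le C\|y_0\|$. For $t>S_0$ we have $\bar v=0$ and $\chi_{\cO_1}=0$, so
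$$
\phi=-\cB(v,g)-f(t,x,\cJ(v,g))\qquad\mbox{for }t>S_0.
$$

We claim that $\rho\,\cB(v,g)$ and $\rho\,\cJ(v,g)$ are bounded by $C\|y_0\|$ in $L^2(S_0,T;H^\sigma(\Omega))$. There are three contributions.
\begin{itemize}
\item For that of $v'$, use \eqref{maxreg} and \eqref{bdd}.
\item For that of $g$, use $g\in H^{2-\sigma}(\Omega)\subset H^{1+\sigma}(\Omega)$ and $\tau^{k+1}\rho\in L^2(0,T)$.
\item For that of $\bar v$, only the term $R$ in \eqref{rep} contributes when $t>S_0$. Since $\|\bar v(s)\|_{H^{1+\sigma}}\le Cs^{-(1+\sigma)/2}\|y_0\|$ is integrable in $s$, we get $\|\cL\bar v(t)\|_{H^{1+\sigma}}\le C\tau^{k+1}\|y_0\|$.
\end{itemize}
This proves the claim.

Next, for any function $\zeta(x)$, conditions \eqref{lip} and \eqref{hol} give
$$
|f(t,x,\zeta(x))-f(t,x',\zeta(x'))|\le L|\zeta(x)-\zeta(x')|+L|x-x'|^\alpha|\zeta(x)|.
$$
As $\sigma<\alpha$, the Gagliardo form of the $H^\sigma$ norm shows that $\|f(t,\cdot,\zeta)\|_{H^\sigma}\le C\|\zeta\|_{H^\sigma}$. Consequently,
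$$
\sum_j\lambda_j^\sigma\|\rho\phi_j\|_{L^2(S_0,T)}^2\le C\|y_0\|^2.
$$
Splitting the numerator of \eqref{gj} at $t=S_0$, we find
$$
\lambda_j|g_j|\le C\lambda_j^{\sigma/2}\|\rho\phi_j\|_{L^2(S_0,T)}+C\lambda_j^{k+2}e^{-\delta\lambda_j}\|\phi_j\|_{L^2(0,T)}.
$$
Hence $\|Ag\|\le C\|y_0\|$, and the control \eqref{u} belongs to $L^2(Q)$ with the stated bound.
\end{proof}

For convolution kernels no rank condition is left. By an \emph{exponential polynomial} we mean a solution of a nontrivial homogeneous linear differential equation with constant coefficients. We write $*$ for convolution on $(0,t)$.

\begin{corollary}\label{conv}
Let $\cO$ be relatively open and satisfy {\rm(G1)} and {\rm(G2)}. Let $M$ and $\wt M$ be real analytic on $[0,T]$, and let $f$ satisfy \eqref{lip}. Suppose that \eqref{hol} holds or that $M$ is an exponential polynomial. Then for every $y_0\in L^2(\Omega)$ there is $u\in L^2(Q)$ such that the solution of \eqref{low} satisfies \eqref{target}. The same is true for \eqref{high}, with the same initial and boundary conditions.
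\end{corollary}

\begin{proof}
For \eqref{low}, take $K=0$. If $M$ is an exponential polynomial, its translates span a finite-dimensional space. Let $(N_j)$ be a basis of the span of $\wt M(T-\cdot)$ and of the functions $M(t-\cdot)$, $t\in\R$. Then (I) holds.

Otherwise, let $(N_j)$ be a basis of $\R\wt M(T-\cdot)$. Then (II) holds, with $k$ the least integer such that $M^{(k)}\notin\R\wt M$.

For \eqref{high} we use the change of unknown known as MacCamy's trick (\cite{Mc}). Let $r$ solve $r+M*r=M$. Its Neumann series converges on a convex complex neighborhood of $[0,T]$, so $r$ is analytic on $[0,T]$. With $z=y+M*y$ we have $y=z-r*z$, and \eqref{high} becomes
$$
z_t-\Delta z-r'*z+\big[f(t,x,z-r*z,\nabla z-\nabla(r*z))-r(0)z\big]=u\chi_\cO.
$$
This has the form \eqref{gen}, with kernels $-r'(t-s)$ and $K=r(t-s)$. The new nonlinearity inherits \eqref{lip}, and \eqref{hol} if $f$ satisfies it. Put $\wt r=\wt M-\wt M*r$. Then \eqref{target} follows from
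$$
z(T)=(r*z)(T)=(\wt r*z)(T)=0.
$$

If $r$ is an exponential polynomial, we apply case (I) as above, including $\wt r(T-\cdot)$ in the span. This covers the case where $M$ is an exponential polynomial, since then $r$ has a rational Laplace transform.

Otherwise, let $(N_j)$ be a basis of the span of $r(T-\cdot)$ and $\wt r(T-\cdot)$. Then (II) holds, with $k$ the least integer such that $r^{(k+1)}\notin\operatorname{span}\{r,\wt r\}$.
\end{proof}

\begin{remark}
By Remark \ref{geo}, the controllability theorem of \cite{CZZ} for the heat equation is contained in the case of Corollary \ref{conv} where $f=0$ and $M$ is an exponential polynomial.
\end{remark}

\begin{remark}
Some covering condition is unavoidable. By \cite[Theorem 1.3]{SV}, if $f=0$, $M(T,0,x_0)\ne0$, and the control never acts in some neighborhood of $x_0\in\Omega$, then even $y(T)=0$ cannot be achieved for all $y_0$. In case {\rm(III)}, $M$ is positive. So, for $f=0$, the points visited by the control must be dense in $\Omega$, while Theorem \ref{main} asks only that they fill $\ov\Omega$.
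\end{remark}

\section{Lack of controllability for a continuous potential}\label{s5}

We now show that \eqref{hol} cannot be removed from Theorem \ref{main}(ii). In this section $S=T$ and $\tau=T-t$. Fix $\vartheta\in C_c^\infty((1,2))$ with $\vartheta\ge0$ and $\vartheta\not\equiv0$, and set
$$
a(t,x)=\sum_{i\ge1}i^{-1/2}\,\vartheta(4^i\tau)\cos(2^ix_1).
$$
The terms have disjoint supports in time. So $a$ is continuous on $\ov Q$ and smooth for $t<T$.

\begin{theorem}\label{neg}
Let $M(t)=\int_{[0,\infty)}e^{-\xi t}\,d\nu(\xi)$ be analytic on $[0,T]$, where $\nu$ is a finite positive measure whose support has a finite accumulation point. Let $B\Subset\Omega$ be a ball and $t_*\in(0,T)$. Suppose that $y_0\in L^2(\Omega)$, that $u\in L^2(Q)$ vanishes in $(t_*,T)\times B$, and that the solution of
$$
y_t-\Delta y+ay+M*y=u\ \mbox{ in }Q,\qquad y=0\ \mbox{ on }\Sigma,\qquad y(0)=y_0
$$
satisfies $y(T)=0$. Then $y=0$ in $(0,T)\times B$. In particular, $y_0=0$ in $B$.
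\end{theorem}

\begin{proof}
We first note that, for $z\in W$ and $\gamma\ge0$,
\begin{equation}\label{gain}
\|\tau^{-\gamma-1/2}(z,\nabla z)\|\le C_\gamma\|\tau^{-\gamma}(z_t-\Delta z)\|.
\end{equation}
This follows from Lemma \ref{ode}, applied to each mode. For $\tau\le1/\lambda_j$, use $|z_j(\tau)|\le C\tau^{\gamma+1/2}\|\tau^{-\gamma}\Phi\|$. For $\tau\ge1/\lambda_j$, use $\lambda_j^{1/2}\tau^{-1/2}\le\lambda_j$.

Choose $\delta<T-t_*$ such that $M$ is analytic on $[-\delta,T]$. By \eqref{mom}, the functions
$$
g_l=\frac{(-1)^l}{l!}\int_0^TM^{(l)}(T-s)y(s)\,ds,\qquad l\ge0,
$$
belong to $H^2(\Omega)$. This is where $u\in L^2(Q)$ is essential. We prove by induction that they all vanish in $B$. So let $k\ge0$, and suppose that $g_l=0$ in $B$ for $l<k$.

\medskip

\emph{Step 1. Behavior near $t=T$.} For $\tau<\delta$, Taylor's formula gives, in $L^2(B)$,
$$
M*y=\tau^kg_k+\tau^{k+1}g_{k+1}+O(\tau^{k+2})-\int_t^TM(t-s)y(s)\,ds.
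$$
Put
$$
g=\frac{g_k}{k+1},\qquad G=\Delta g-g_{k+1}\in L^2(\Omega),\qquad r=y-\tau^{k+1}g.
$$
Then $r(T)=0$, and in $(T-\delta,T)\times B$,
\begin{equation}\label{req}
r_t-\Delta r=\tau^{k+1}(G-ag)-ar+\int_t^TM(t-s)r(s)\,ds+O(\tau^{k+2}).
\end{equation}

Say that $r$ has \emph{order} $\gamma$ if $\tau^{-\gamma}(r,\nabla r)\in L^2((T-\delta,T)\times B')$ for all $B'\Subset B$. It has order $0$. Let $\chi\in C_c^\infty(B)$, and let $\eta_1(t)$ be smooth, equal to $1$ near $T$ and to $0$ for $t\le T-\delta$. Then $z=\eta_1\chi r$ belongs to $W$.

If $r$ has order $\gamma<k+3/2$, then \eqref{req} shows that $\tau^{-\gamma}(z_t-\Delta z)\in L^2(Q)$. By \eqref{gain}, and since $\chi$ is arbitrary, $r$ then has order $\gamma+1/2$. Iterating, and taking $\gamma=k+5/4$ in the last step, we find that $r$ has order $k+7/4$. Hence
\begin{equation}\label{zeq}
z_t-\Delta z=\tau^{k+1}\chi(G-ag)+\phi,\qquad\tau^{-k-7/4}\phi\in L^2(Q).
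\end{equation}

\medskip

\emph{Step 2. Testing at high frequency.} The function
$$
p_j=4^{j(k+2)}e^{-4^j\tau}\cos(2^jx_1)
$$
solves $\partial_tp_j+\Delta p_j=0$. Since $z$ has compact support in $x$ and vanishes at $t=0$ and $t=T$, we have $\iint_Q(z_t-\Delta z)p_j=0$. We examine the three terms coming from \eqref{zeq}.

By the Cauchy--Schwarz inequality, $\iint\phi p_j=O(4^{-j/4})$. Next,
$$
\Big|\iint\tau^{k+1}\chi Gp_j\Big|\le(k+1)!\,\Big|\int_\Omega\chi G\cos(2^jx_1)\,dx\Big|,
$$
which is square summable in $j$ by Bessel's inequality. Therefore the remaining term,
$$
\iint\tau^{k+1}\chi agp_j=\sum_ii^{-1/2}b_{ij}\int_\Omega\chi g\cos(2^ix_1)\cos(2^jx_1)\,dx,
$$
is also square summable in $j$. Here
$$
b_{ij}=4^{j(k+2)}\int_0^T\tau^{k+1}e^{-4^j\tau}\vartheta(4^i\tau)\,d\tau\ge0.
$$
We have $\sum_ib_{ij}\le C$, and $b_{jj}$ equals a constant $b>0$ for large $j$.

For $i\ne j$ we have $|2^i\pm2^j|\ge2^{j-1}$. Since $\chi g\in H_0^1(B)$, the corresponding integrals are $O(2^{-j})$, uniformly in $i$. For $i=j$, the integral is $\frac12\int\chi g\,dx+O(2^{-j})$. It follows that the sequence $j^{-1/2}\int\chi g\,dx$ is square summable, and so $\int\chi g\,dx=0$. As $\chi$ is arbitrary, $g_k=0$ in $B$. This completes the induction.

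\medskip

\emph{Step 3. Conclusion.} For a.e.\ $x\in B$, the function $t\mapsto\int_0^TM(t-s)y(s,x)\,ds$ is analytic for $t>T-\delta$, and all its derivatives vanish at $T$. Thus
$$
\int_{[0,\infty)}e^{-\xi t}\Big(\int_0^Te^{\xi s}y(s,x)\,ds\Big)d\nu(\xi)=0,\qquad t>T.
$$
The inner integral is an entire function of $\xi$. It vanishes on the support of $\nu$, and hence identically. Therefore $y(\cdot,x)=0$.
\end{proof}

\begin{remark}
Take $M=(1+t)^{-1}$, $f=ay$, and let $\cO$ be the complement of $[t_*,T)\times\ov B$ in $(0,T)\times\ov\Omega$. Then {\rm(G1)}, {\rm(G2)} and {\rm(III)} hold. No datum that is nonzero in $B$ can be driven to zero at time $T$ by an $L^2$ control. Yet, by Theorem \ref{main}(iii), every datum can be driven to zero by a control in $L^2(0,T;H^{-\sigma}(\Omega))$, for any $\sigma\in(0,1/2)$. By Corollary \ref{conv}, this loss of regularity does not occur for exponential polynomial kernels.
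\end{remark}

\section{Further comments}\label{s6}

We end with some limitations of our results and the questions they raise.

\begin{itemize}
\item In case (II) the conditions \eqref{goal} do not mean that the system stays at rest after time $T$. For the kernels of Theorem \ref{neg} rest is impossible. Indeed, by Step 3 of its proof, if $y$ and $u$ vanish for $t\ge T$, then $y\equiv0$.

\item The potential of Section \ref{s5} has modulus of continuity $|\log|x-x'||^{-1/2}$ in the space variable. We have not located the exact threshold between this modulus and H\"older continuity.

\item Our nonlinearities are globally Lipschitz. Superlinear growth would require the dependence on $L$ of the constant in Theorem \ref{obs}, which the compactness argument does not give.

\item Our control regions are open and cover $\ov\Omega$. The results of \cite{WZZ} on measurable sets, for the linear autonomous equation and the single condition $y(T)=0$, are not contained in ours. We make no claim about the necessity of (G2).

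\item Assumption \ref{ker} excludes kernels that are singular at $t=s$. It also excludes kernels whose rank changes with $x$, such as $p(x)(1+t-s)^{-1}$ with $p$ vanishing on part of $\Omega$. For the latter, the source $\tau^kg$ no longer acts on the whole domain, and a different model problem would be needed.
\end{itemize}

\end{document}
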